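# Universal Equivariant Layers without Orbit Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard orthogonality-equivariant layer multiplies its $m$ input vectors in $\mathbb R^d$ by coefficients that an MLP computes from invariant features. Huang et al. (2022) proved such a layer universal on full-rank inputs when the features are all $m(m+1)/2$ inner products. Other work removes the rank condition and reduces the count to about $2dm$, using features that separate orbits. We show that separation is unnecessary, and we characterize exactly which features give a universal layer. For every fixed $d\ge3$, the least number of continuous features is $(2d-2)m-O(\log m)$, whereas separation requires $2dm-O(\log m)$. In three dimensions, $4m$ fixed linear features suffice for all targets and all inputs, compared with the previous $6m-15$. For each $d\ge4$ we determine the minimum exactly for infinitely many $m$.

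## 1 Introduction

Models of interacting particles have to turn positions, velocities and forces into new vectors that rotate with the input. Collect the input vectors as the columns of $Z\in\mathbb R^{d\times m}$, and let $h$ hold the non-vector features. Extending EGNN (Satorras et al., 2021), the Graph Mechanics Network of Huang et al. (2022) uses the layer
$$\varphi(Z,h)=Z\,\sigma_w(Z^\top Z,h),\tag{1}$$
where $\sigma_w$ is a multi-layer perceptron (MLP). Their main theorem says that Eq. 1 approximates every continuous equivariant function on inputs of full row rank.

How much of the Gram matrix $Z^\top Z$ does the MLP need? The usual answer is: enough to determine $Z$ up to an orthogonal transformation. This is necessary for scalar outputs. In Eq. 1, however, $Z$ enters a second time, after the MLP. Suppose that $Z_1=(1,0)$ and $Z_2=(0,1)$ receive the same features. They then share a coefficient vector $(a,b)^\top$, yet their outputs $a$ and $b$ can still be chosen independently. Some collisions between orbits therefore do no harm.

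Two difficulties arise in exploiting this. First, harmful collisions may involve many orbits at once, and even for pairs a dimension count leads only to about $(2d-1)m$ features, which is not optimal for $d\ge3$. Second, a matching lower bound has to cover nonlinear features, including features learned for the target.

This paper makes three contributions. **I.** We prove that features are universal exactly when inputs from different orbits with the same features have independent row spaces. **II.** For $d\ge3$ and large $m$, we construct at most $(2d-2)m$ linear features with this property. **III.** We prove that this number is optimal up to $O(\log m)$ among all continuous features. Our count is exactly optimal for infinitely many $m$ when $d\ge4$. The same method shows that no orbit-separating features can reach it.

## 2 Related Work

With the whole Gram matrix, universality without a rank condition already follows from invariant theory (Yarotsky, 2018; Villar et al., 2021), and we do not claim it as new. Dym & Gortler (2022) showed that $2dm+1$ random quadratic features separate orbits. Results on low-rank matrix recovery lower this to $d(2m-2d+1)$ generic linear functions of $Z^\top Z$ (Xu, 2015, Theorem 3.3). To our knowledge, this is the best earlier count for general $d$ and $m$. About $dm$ features suffice if an exceptional set of inputs is discarded (Dym & Gortler, 2022), but we discard none. Recent work studies models built from minimal polynomial generators (Liu & Kileel, 2026) and approximation rates (Siegel et al., 2026). These address questions different from ours.

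Our proofs borrow several ideas. Approximating one fibre at a time is the localization principle for modules of continuous functions (Nachbin, 1967). Dimension counting for generic measurements follows Balan et al. (2006). Anti-triangular patterns were used to control rank and inertia by Heinosaari et al. (2013) and Chen et al. (2013). Topological lower bounds appear for measurement numbers in Heinosaari et al. (2013) and Wang & Xu (2019), and for latent dimensions in Wagstaff et al. (2022). Odd degrees of determinantal varieties give lower bounds for linear maps in Falikman et al. (2002) and Xu (2015). Our Euler class argument follows the method of Atiyah & Hirzebruch (1959) and Davis (1984).

## 3 Compressed Equivariant Layers

A function $\hat\varphi:\mathbb R^{d\times m}\times\mathbb R^c\to\mathbb R^{d\times m'}$ is *equivariant* if $\hat\varphi(OZ,h)=O\hat\varphi(Z,h)$ for all $O\in\mathrm O(d)$. We write $\mathrm{Sym}_m$ for the real symmetric $m\times m$ matrices, and $\mathcal P_d^m$ for the positive semidefinite ones of rank at most $d$. Matrix norms are Frobenius norms. MLPs use any fixed continuous non-polynomial activation, so they approximate all continuous functions uniformly on compact sets (Leshno et al., 1993).

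### 3.1 The General Formulation

For a continuous feature map $F:\mathcal P_d^m\to\mathbb R^k$, consider
$$\varphi(Z,h)=Z\,\sigma_w\big(F(Z^\top Z),h\big).\tag{2}$$
We call $F$ **universal** if, for every continuous equivariant $\hat\varphi$, every compact set of inputs $\mathcal K$ and every $\epsilon>0$, some MLP achieves $\sup_{\mathcal K}\|\varphi-\hat\varphi\|<\epsilon$. Let $\kappa(d,m)$ be the least $k$ for which a universal $F$ exists.

Subspaces are called *independent* when their sum is direct. The range of $Z^\top Z$ is the row space of $Z$.

**Proposition 1.** *A continuous map $F$ is universal if and only if any distinct nonzero $G_1,\dots,G_j\in\mathcal P_d^m$ with $F(G_1)=\dots=F(G_j)$ have independent ranges. This holds for every $c\ge0$ and $m'\ge1$.*

An injective $F$ meets the condition trivially. Taking $F$ to be the identity recovers the theorem of Huang et al. (2022) on compact sets.

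### 3.2 Universality with the Fewest Features

From now on, assume $m\ge2d$ and put $r=d-1$. Define
$$k_0=r(2m-2r+1)+1,\qquad k_1=m+1+\Big\lceil\tfrac32\Big(rm-\tbinom r2\Big)\Big\rceil,\qquad k^*=\max\{k_0,k_1\}.$$

**Theorem 1.** *There is a universal linear map $F:\mathrm{Sym}_m\to\mathbb R^{k^*}$. In particular, $4m$ features suffice for $d=3$, and $(d-1)(2m-2d+3)+1$ features suffice for $d\ge4$ and $m\ge7(d-1)$.*

The proof is in Appendix A. One map $F$ serves every target, compact domain and accuracy. Since $F$ is linear, it can be absorbed into the MLP. Thus Eq. 1 stays universal when the weight matrix acting on $Z^\top Z$ is restricted to rank $k^*$. The map can also be obtained by sampling.

**Corollary 1.** *Let $F_0$ be the explicit map of §3.3, padded with zeros to length $k^*$. Almost every linear map in some neighbourhood of $F_0$ is universal. If $k\ge\max\{k_1,(2d-1)(m-d+1)\}$, then almost every linear map into $\mathbb R^k$ is universal.*

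We next show that little further compression is possible, even on well-conditioned inputs. Let $\mathcal K_0$ be the set of $Z$ whose $d$ singular values all lie in $[1,2]$. Writing $z_1,\dots,z_m$ for the columns of $Z$, define two equivariant targets:
$$\hat\varphi_1(Z)=z_1\operatorname{vec}(Z^\top Z)^\top,\qquad 
\hat\varphi_2(Z)=z_1\sum_{a,b=1}^m\langle z_a,z_b\rangle\cos\big(2\pi(am+b)\|z_1\|\big).$$

**Theorem 2.** *Let $d\ge2$.*

*(a) There is a constant $C_d$ such that, if $k\le(2d-2)m-C_d\log m$, then every continuous $F:\mathcal P_d^m\to\mathbb R^k$ and every function $\sigma$ satisfy*
$$\sup_{Z\in\mathcal K_0}\big\|Z\sigma(F(Z^\top Z))-\hat\varphi_1(Z)\big\|\ge1.$$
*For linear $F$, the same bound holds for the single-vector target $\hat\varphi_2$.*

*(b) If $m-d+1$ is a power of two, then $\kappa(d,m)\ge k_0$.*

The proof is in Appendix B. The targets in (a) are fixed before $F$ is chosen, so learning the features does not help.

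**Corollary 2.** *For fixed $d\ge3$, we have $\kappa(d,m)=(2d-2)m-O(\log m)$. If $d\ge4$, $m\ge7(d-1)$ and $m-d+1$ is a power of two, then*
$$\kappa(d,m)=(d-1)(2m-2d+3)+1.$$
*In contrast, for every fixed $d$, a continuous injective map $\mathcal P_d^m\to\mathbb R^k$ requires $k\ge2dm-O(\log m)$.*

For large $m$, the universal features of Theorem 1 therefore necessarily identify some distinct orbits.

### 3.3 Construction of the Features

Regard the input vectors as the coefficients of a curve $p(s)=\sum_{i=1}^m z_is^{i-1}$ in $\mathbb R^d$. The map $F_0$ records
$$\|p^{(j)}(s)\|^2\quad(0\le j<r,\ \ s=1,\dots,2m-1-4j)\qquad\text{and}\qquad\int_0^1\|p^{(r)}(s)\|^2\,ds.\tag{3}$$
These are $k_0$ linear functions of $Z^\top Z$. The sampled values would separate orbits in dimension $d-1$. In dimension $d$, the single additional integral forces any two colliding orbits to have independent row spaces. A small generic perturbation, with at least $k_1$ features in total, then removes the harmful collisions among three or more orbits.

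## 4 Comparison with Earlier Bounds

Table 1 lists the numbers of features that guarantee universality on all compact sets.

**Table 1: Feature counts.** The last row assumes $m\ge7(d-1)$. The last column assumes that $m-d+1$ is a power of two.

| $d$ | Huang et al. (full rank) | Dym & Gortler | Xu | **Theorem 1** | Lower bound, Theorem 2(b) |
|---|---|---|---|---|---|
| $2$ | $m(m+1)/2$ | $4m+1$ | $4m-6$ | $\lceil5m/2\rceil+1$ | $2m$ |
| $3$ | $m(m+1)/2$ | $6m+1$ | $6m-15$ | $4m$ | $4m-5$ |
| $\ge4$ | $m(m+1)/2$ | $2dm+1$ | $d(2m-2d+1)$ | $k_0$ | $k_0$ |

We make three observations. **1.** In three dimensions, the new count is the smallest as soon as $m\ge8$. It is within five of optimal for infinitely many $m$. **2.** For $d=2$ the count improves, but the optimal leading constant remains open. **3.** The results concern the number of features in one layer with vector outputs. They do not bound the size of the MLP, and universal scalar outputs still require separation.

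## 5 Conclusion

A scalar-based equivariant layer is universal exactly when colliding orbits have independent row spaces. For $d\ge3$, meeting this condition costs asymptotically as many features as separating orbits in dimension $d-1$, and no continuous encoding does better.

## References

- M. Atiyah, F. Hirzebruch. Quelques théorèmes de non-plongement pour les variétés différentiables. *Bull. Soc. Math. France* 87, 1959.
- R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.
- J. Chen et al. Uniqueness of quantum states compatible with given measurement results. *Phys. Rev. A* 88, 2013.
- D. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.* 120, 1984.
- V. Drinfeld. Elliptic modules. *Math. USSR-Sb.* 23, 1974.
- N. Dym, S. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.
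- D. Falikman, S. Friedland, R. Loewy. On spaces of matrices containing a nonzero matrix of bounded rank. *Pacific J. Math.* 207, 2002.
- J. Harris, L. Tu. On symmetric and skew-symmetric determinantal varieties. *Topology* 23, 1984.
- T. Heinosaari, L. Mazzarella, M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.* 318, 2013.
- M. Hopkins, N. Kuhn, D. Ravenel. Generalized group characters and complex oriented cohomology theories. *J. Amer. Math. Soc.* 13, 2000.
- W. Huang, J. Han, Y. Rong, T. Xu, F. Sun, J. Huang. Equivariant graph mechanics networks with constraints. *ICLR*, 2022.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- M. L. Liu, J. Kileel. Equivariant modeling with polynomial features via minimal homogeneous generators. arXiv:2611.24896, 2026.
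- L. Nachbin. *Elements of Approximation Theory*. Van Nostrand, 1967.
- V. G. Satorras, E. Hoogeboom, M. Welling. E(n) equivariant graph neural networks. *ICML*, 2021.
- J. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
- P. Valabrega, G. Valla. Form rings and regular sequences. *Nagoya Math. J.* 72, 1978.
- S. Villar, D. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR* 23, 2022.
- Y. Wang, Z. Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. *Appl. Comput. Harmon. Anal.* 47, 2019.
- Z. Xu. The minimal measurement number for low-rank matrices recovery. arXiv:1505.07204, 2015.
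- D. Yarotsky. Universal approximations of invariant maps by neural networks. arXiv:1804.10306, 2018.

## Appendix A. The proof of Theorem 1

Let $n_+(X)$ and $n_-(X)$ count the positive and negative eigenvalues of $X$. The symmetric $n\times n$ matrices of rank $\rho$ and any fixed signature form a manifold of dimension
$$D(\rho,n)=\rho n-\tbinom\rho2 .$$
We first establish Proposition 1, and then treat collisions of two orbits and of several orbits in turn.

**Lemma 1** (Huang et al., 2022; Villar et al., 2021). *Two inputs have the same Gram matrix if and only if they lie in the same $\mathrm O(d)$-orbit. For equivariant $\hat\varphi$, the columns of $\hat\varphi(Z,h)$ lie in the column space $\operatorname{col}Z$.*

*Proof.* If $Z_1^\top Z_1=Z_2^\top Z_2$, then $Z_1v\mapsto Z_2v$ is a well-defined isometry of column spaces, and it extends to $\mathbb R^d$. The converse is immediate. The orthogonal map equal to $I$ on $\operatorname{col}Z$ and to $-I$ on its orthogonal complement fixes $Z$, so it fixes $\hat\varphi(Z,h)$. ∎

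*Proof of Proposition 1.* Given $G_a=Z_a^\top Z_a$ for $1\le a\le j$, consider
$$\mathbb R^m\to\textstyle\prod_a\operatorname{col}Z_a,\qquad v\mapsto(Z_1v,\dots,Z_jv).\tag{4}$$
Its rank is the dimension of the sum of the ranges of the $G_a$. So it is onto exactly when those ranges are independent.

Suppose that distinct $G_a$ in one fibre of $F$ have dependent ranges. Choose $(Z_av_a)_a$ outside the image of Eq. 4, and a polynomial map $\eta$ with $\eta(G_a)=v_a$. At fixed $h$, each output column of Eq. 2, evaluated on $Z_1,\dots,Z_j$, lies in that closed image. It therefore cannot approximate the target $Z\eta(Z^\top Z)$.

Conversely, assume independence and put $\Phi(Z,h)=(F(Z^\top Z),h)$. Every fibre of $F$ contains at most $m$ nonzero matrices. By Lemma 1 and the surjectivity of Eq. 4, for each $y\in\Phi(\mathcal K)$ there is one matrix $C_y\in\mathbb R^{m\times m'}$ with
$$ZC_y=\hat\varphi(Z,h)\quad\text{whenever }\Phi(Z,h)=y.$$
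This includes $Z=0$, where both sides vanish.

The subset of $\mathcal K$ on which $\|ZC_y-\hat\varphi(Z,h)\|\ge\epsilon/2$ is compact, and its image under $\Phi$ misses $y$. Let $\Omega_y$ be the open complement of this image. Choose a finite continuous partition of unity $(\psi_i)$ on $\Phi(\mathcal K)$ subordinate to sets $\Omega_{y_i}$, and put $\eta=\sum_i\psi_iC_{y_i}$. By convexity of the norm,
$$\|Z\eta(\Phi(Z,h))-\hat\varphi(Z,h)\|\le\epsilon/2\quad\text{on }\mathcal K.$$
Since $Z$ is bounded on $\mathcal K$, a sufficiently accurate MLP approximation of $\eta$ finishes the proof. ∎

**Lemma 2.** *Every nonzero $X\in\ker F_0$ has $n_+(X)\ge d$ and $n_-(X)\ge d$.*

*Proof.* Put $\gamma(s)=(1,s,\dots,s^{m-1})^\top$ and $B(s,t)=\gamma(s)^\top X\gamma(t)$. This is a nonzero symmetric polynomial. The linear functional corresponding to $\|p^{(j)}(s)\|^2$ takes the value $\partial_s^j\partial_t^jB|_{t=s}$ on $X$.

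Let $j$ be maximal such that $B=(s-t)^{2j}Q$ for a polynomial $Q$. Then $Q$ is symmetric, of degree at most $m-1-2j$ in each variable. Moreover, $Q(s,s)$ is not identically zero. Otherwise $Q/(s-t)$ would be an antisymmetric polynomial, hence divisible by $s-t$ again. We have
$$\partial_s^j\partial_t^jB|_{t=s}=(-1)^j(2j)!\,Q(s,s).$$
The right side has degree at most $2m-2-4j$, so it cannot vanish at $2m-1-4j$ points. Eq. 3 therefore forces $j\ge r$. If $j=r$, then $Q(s,s)$ has integral zero over $[0,1]$, so it takes both signs.

Choose $s_0$ with $q=Q(s_0,s_0)\neq0$. Let $J$ have columns $\gamma^{(a)}(s_0)/a!$ for $0\le a\le2j$, and put $T=J^\top XJ$. Then $n_\pm(X)\ge n_\pm(T)$. The entries of $T$ are Taylor coefficients of $B$ at $(s_0,s_0)$, so
$$T_{ab}=0\quad(a+b<2j),\qquad T_{ab}=(-1)^b\tbinom{2j}{a}q\quad(a+b=2j).$$
Scaling the entries with $a+b>2j$ continuously to zero keeps $T$ symmetric and invertible, and so preserves its inertia. The resulting matrix consists of $j$ blocks of signature $(1,1)$ and one central entry with the sign of $(-1)^jq$.

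If $j>r$, this gives $n_\pm(X)\ge j\ge d$. If $j=r$, apply it at two points where $q$ has opposite signs. One gives $n_+(X)\ge r+1$, and the other gives $n_-(X)\ge r+1$. ∎

Call a tuple of distinct nonzero matrices in $\mathcal P_d^m$ a *circuit* if their ranges are dependent, while those of every proper subfamily are independent. A circuit has between $2$ and $m+1$ members. By Proposition 1, $F$ is universal exactly when it is constant on no circuit.

**Lemma 3.** *If $k\ge k_1$, almost every linear $F:\mathrm{Sym}_m\to\mathbb R^k$ is constant on no circuit of size $j\ge3$.*

*Proof.* First, the members of such a circuit are linearly independent matrices. Otherwise, after reordering, $G_j=\sum_{a<j}\lambda_aG_a$. Write $G_a=B_aB_a^\top$ with $B_a$ of full column rank, and let $B$ concatenate those $B_a$ with $\lambda_a\ne0$. By minimality, $B$ has full column rank. Since $G_j=B\Lambda B^\top$ with $\Lambda$ invertible, the range of $G_j$ equals that of $B$, and so contains the range of some $G_a$ with $a<j$. This dependent pair contradicts $j\ge3$. Being constant on a given circuit therefore imposes $(j-1)k$ independent linear conditions on $F$.

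Next we count circuits. Each has a relation $u_1+\dots+u_j=0$, with $u_a$ a nonzero vector in the range of $G_a$. Up to a common scale, these vectors have $(j-1)m-1$ parameters. Write $G_a=Z_a^\top Z_a$ and $u_a=Z_a^\top v_a$. Rotating $v_a$ onto the first coordinate axis makes the first row of $Z_a$ proportional to $u_a^\top$. Hence
$$G_a=t_au_au_a^\top+G_a',\qquad t_a>0,\quad G_a'\in\mathcal P_r^m .$$
Since $F$ is linear, we may normalize $\sum_a\operatorname{tr}G_a=1$. The normalized circuits form a semialgebraic set of dimension at most
$$(j-1)m-1+j\big(1+D(r,m)\big)-1=(j-1)(m+1)+jD(r,m)-1.$$
This is less than $(j-1)k_1$, because $j/(j-1)\le3/2$.

Consequently, the set of pairs consisting of a normalized circuit and a linear map constant on it has smaller dimension than the space of linear maps. Its projection to that space has measure zero. Take the union over $3\le j\le m+1$. ∎

**Theorem 1 (restated).** *There is a universal linear map into $\mathbb R^{k^*}$. Here $k^*=4m$ for $d=3$, and $k^*=k_0$ for $d\ge4$ and $m\ge7(d-1)$.*

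*Proof.* Let $\Sigma$ be the compact set of symmetric matrices of norm one and rank at most $2d-1$. By Lemma 2, the padded map $F_0$ has no zero on $\Sigma$. The same holds for every linear $F$ in a neighbourhood of $F_0$.

If $(G_1,G_2)$ is a circuit, the two ranges intersect nontrivially, so $G_1-G_2$ is nonzero and has rank at most $2d-1$. Thus no map in this neighbourhood is constant on a circuit of size two. By Lemma 3, almost every such map is constant on no circuit at all, and is therefore universal.

For $d=3$, we have $k_0=4m-5$ and $k_1=4m$. In general, $k_0\ge k_1$ is equivalent to $(r-2)m\ge(5r^2-r)/2$. This holds when $r\ge3$ and $m\ge7r$. ∎

*Proof of Corollary 1.* The first assertion was just proved. For the second, note that
$$\dim\Sigma=D(2d-1,m)-1=(2d-1)(m-d+1)-1<k.$$
Vanishing at a given point of $\Sigma$ imposes $k$ independent conditions on $F$. By the same dimension count, almost every $F$ has no zero on $\Sigma$. Lemma 3 completes the proof. ∎

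## Appendix B. The proof of Theorem 2

Besides standard properties of Euler classes, we use four published results.

**(R1)** Let $E$ be Morava $E$-theory of height two over $\overline{\mathbb F}_2$. It is even periodic and complex oriented, and $E^0=W(\overline{\mathbb F}_2)[[u_1]]$. We place Euler classes in degree zero. If $\Gamma$ is a finite product of circles and groups of order two, then $E^*(B\Gamma)$ is concentrated in even degrees. The ring $E^0(B\Gamma)$ is the power series ring over $E^0$ on the Euler classes of the standard characters of the factors, modulo one relation $[2](x)=0$ for each factor of order two. Here $[2]$ is doubling in the formal group law (Hopkins et al., 2000, §5).

**(R2)** There is a complete regular local ring $R$, finite and flat over $E^0$, with a regular system of parameters $a,y$ satisfying $[2](a)=[2](y)=0$. It is the ring of level structures on the 2-torsion (Drinfeld, 1974, Proposition 4.3). In particular, $R$ has characteristic zero and residue characteristic two.

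**(R3)** If the initial forms of $f_1,\dots,f_s$ in a Noetherian local ring form a regular sequence in the associated graded ring, then they generate the initial ideal of $(f_1,\dots,f_s)$ (Valabrega & Valla, 1978).

**(R4)** The projective variety of complex symmetric $m\times m$ matrices of corank at least $b$ has degree $\prod_{i=0}^{b-1}\binom{m+i}{b-i}\big/\binom{2i+1}{i}$ (Harris & Tu, 1984).

Let $\nu$ denote the 2-adic valuation. Lemmas 4 and 5 give part (a), and Lemma 6 gives part (b).

**Lemma 4.** *Let $A$ be a regular local ring of characteristic zero and residue characteristic two. Let $x_1,\dots,x_q,y$, with $q\ge1$, be part of a regular system of parameters, and let $0\ne P\in A$. There is a constant $C$ such that, for all large $n$ and all integers $n_i\in[n/2,n]$,*
$$Py^K\in\Big(x_1^{n_1},\dots,x_q^{n_q},\ \prod_i(y-x_i)^{n_i}\Big)\quad\Longrightarrow\quad K\ge2\sum_in_i-C\log n.\tag{5}$$

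*Proof.* **Rounding the exponents.** Write $\operatorname{ord}$ for the order with respect to the maximal ideal, and set
$$e=\operatorname{ord}(P)+q\operatorname{ord}(2)\lceil\log_2(2n)\rceil.$$
Let $T$ be the least power of two exceeding $(q+1)e$. Let $M_i$ be the largest multiple of $T$ with $M_i+e+1\le n_i$. Then $M_i=n_i-O(\log n)$, which is positive for large $n$. Put
$$M=\sum_iM_i,\qquad\Pi=\prod_i(y-x_i)^{M_i},\qquad K_0=2M-1-e.$$
Let $J\subset\mathbb Z[x,y]$ be generated by $\Pi$ and the $x_i^{M_i+e+1}$. The ideal $JA$ contains the ideal in Eq. 5. It suffices to show that $Py^{K_0}\notin JA$.

**A perfect pairing.** Expand
$$\Pi^{-1}=y^{-M}\prod_i\sum_{t\ge0}b_i(t)(x_i/y)^t,\qquad b_i(t)=\tbinom{M_i+t-1}{t}.$$
For a polynomial $g$, let $\tau(g)$ be the coefficient of $y^{-1}\prod_ix_i^{M_i+e}$ in $g/\Pi$. Then $\tau$ vanishes on $J$.

The form $\tau(gg')$ is a perfect pairing over $\mathbb Z$ on the free abelian group $\mathbb Z[x,y]/J$. To see this, put $S=\mathbb Z[x]/(x_i^{M_i+e+1})_i$. On the $S$-basis $1,y,\dots,y^{M-1}$, the coefficient of $y^{-1}$ in $gg'/\Pi$ gives an anti-triangular matrix with ones on the anti-diagonal. On the monomial basis of $S$, the top coefficient of a product gives a permutation matrix. Both pairings are perfect, and so is their composite.

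**Valuations.** For a monomial $\mu=x^\beta y^j$, homogeneity gives $\tau(y^{K_0}\mu)=0$ unless $|\beta|+j=(q+1)e$. In that case $|e-\beta_i|<T$ for all $i$, and
$$\tau(y^{K_0}\mu)=\prod_ib_i(M_i+e-\beta_i).$$
For $0<s<T$ we have
$$\frac{b_i(M_i+s)}{b_i(M_i)}=\frac{\prod_{l=0}^{s-1}(2M_i+l)}{\prod_{l=1}^{s}(M_i+l)},\qquad
\frac{b_i(M_i-s)}{b_i(M_i)}=\frac{\prod_{l=0}^{s-1}(M_i-l)}{\prod_{l=1}^{s}(2M_i-l)}.$$
Since $T$ divides $M_i$, these ratios have valuations $\nu(2M_i)-\nu(s)>0$ and $\nu(M_i)-\nu(s)>0$. Hence the valuation of $\tau(y^{K_0}\mu)$ is minimized by exactly one monomial, namely $\mu^*=(x_1\cdots x_qy)^e$. By Kummer's theorem on binomial coefficients, the minimum is
$$v=\sum_i\nu\big(b_i(M_i)\big)\le q\log_2(2n).$$
Because the pairing is perfect, $y^{K_0}\equiv2^vg\pmod J$ for a homogeneous integer polynomial $g$. For a monomial $\mu$, the integer $\tau(g\mu)$ is odd exactly when $\mu=\mu^*$.

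**Initial forms.** The associated graded ring of $A$ is a polynomial ring $\Bbbk[x,y,w]$, where $\Bbbk$ is the residue field and $w$ lists the remaining parameters. Let $f$ be the initial form of $2^vP$. It is nonzero and has degree at most $e$. Denote reduction modulo two by a bar. Since $\bar g\neq0$, the initial form of $2^vPg$ is $f\bar g$.

Choose a monomial $\mu_0$ in $x,y$ whose coefficient $f_0\in\Bbbk[w]$ in $f$ is nonzero. It divides $\mu^*$, because its degree is at most $e$. Extending $\bar\tau$ linearly over $\Bbbk[w]$, we obtain
$$\bar\tau\big(f\bar g\,\mu^*/\mu_0\big)=f_0\ne0.$$
So $f\bar g$ is not in the ideal generated by $\bar\Pi$ and the $x_i^{M_i+e+1}$. These generators form a regular sequence, since $\bar\Pi$ is monic in $y$. By (R3), $2^vPg\notin JA$, and hence $Py^{K_0}\notin JA$. ∎

**Lemma 5.** *For each $\rho\ge1$ there is a constant $C$ with the following property. If $n\ge2$, $k\le2\rho n-C\log n$ and $F:\mathcal P_\rho^n\to\mathbb R^k$ is continuous, then there are $U,V\in\mathbb R^{\rho\times n}$ with*
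$$UU^\top=I,\qquad UV^\top=0,\qquad\|V\|=1,\qquad F(G_+)=F(G_-),$$
*where $G_\pm=(U\pm V)^\top(U\pm V)$. These matrices satisfy $\|G_+-G_-\|=2\sqrt2$.*

*Proof.* For the last assertion, $G_+-G_-=2(U^\top V+V^\top U)$, and the two summands in parentheses are orthogonal and have norm one.

By enlarging $C$ and setting a column to zero if necessary, we may assume that $n$ is large and even. Suppose that no such $U,V$ exist.

**An equivariant map without zeros.** Split the $\rho$ rows into $\ell=\lfloor\rho/2\rfloor$ pairs, followed by one single row if $\rho$ is odd. This gives $q=\lceil\rho/2\rceil$ blocks. Let $H\subset\mathrm O(\rho)$ be block diagonal, with a factor $\mathrm{SO}(2)$ for each pair and $\{\pm1\}$ for the single row. The group $\Gamma=H\times\{\pm1\}$ acts by
$$(O,\eta)\cdot(U,V)=(OU,\eta OV).$$
Let $\chi_i$ be the standard complex character of the $i$-th factor of $H$, and let $\xi$ be the sign character of the last factor of $\Gamma$. Put $n_i=n$ for a pair and $n_i=n/2$ for the single row, so that $2\sum_in_i=\rho n$. As real representations, the $i$-th block of $U$ ranges over $n_i\chi_i$, and $V$ ranges over $\bigoplus_in_i\xi\chi_i^{-1}$.

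Let $Y$ be the product of $q+1$ spheres on which $\|V\|=1$ and each block of $U$ has squared norm equal to its number of rows. By assumption, the equivariant map
$$(U,V)\mapsto\big(F(G_+)-F(G_-),\ UU^\top-I,\ UV^\top\big)\tag{6}$$
has no zero on $Y$. Its first component lies in $k$ real copies of $\xi$, which embed in $K=\lceil k/2\rceil$ complex copies.

The other two components lie in a representation $W$ depending only on $\rho$. It is the sum of the symmetric matrices with traceless diagonal blocks and of $\mathbb R^{\rho\times\rho}$. The representation $W$ has no nonzero fixed vector. Indeed, a symmetric matrix commuting with $H$ is block diagonal with scalar blocks, and $\eta=-1$ negates the second summand.

**Euler classes.** Let $x_i$, $y$ and $P$ be the Euler classes of $\chi_i$, $\xi$ and $W\otimes\mathbb C$ in $E^0(B\Gamma)$. Since Eq. 6 has no zero, $Py^K$ pulls back to zero on the Borel construction $E\Gamma\times_\Gamma Y$.

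This space is an iterated sphere bundle over $B\Gamma$, and we compute the kernel of the pullback with Gysin sequences.

- For $i=1,\dots,\ell$ in turn, (R1) shows that $x_i^n$ is not a zero divisor. The cohomology therefore stays even and becomes the quotient by $x_i^n$.
- If there is a single row, its sphere bundle has a base with even cohomology. So in degree zero we obtain the further quotient by $x_q^{n/2}$.
- For the sphere of $V$, the kernel is generated by its Euler class $\prod_i(y-_Ex_i)^{n_i}$.

Here $-_E$ is subtraction in the formal group law, and $y-_Ex_i$ is a unit multiple of $y-x_i$. Therefore
$$Py^K\in\Big(x_1^{n_1},\dots,x_q^{n_q},\ \prod_i(y-x_i)^{n_i}\Big)\quad\text{in }E^0(B\Gamma).$$

**Passing to a regular ring.** Put $A=R[[x_1,\dots,x_\ell]]$. By (R1) and (R2), there is a ring homomorphism $E^0(B\Gamma)\to A$ that sends $x_1,\dots,x_\ell,y$ to the elements of the same name. When $\rho$ is odd, it sends $x_q$ to $a$. The images of $x_1,\dots,x_q,y$ are part of a regular system of parameters.

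It remains to check that $P$ has nonzero image. It is a product of Euler classes of nontrivial characters $\xi^b\prod_i\chi_i^{b_i}$. If such a character is nontrivial on the finite factors of $\Gamma$, its Euler class has linear part $by+\sum_ib_ix_i$ with an odd coefficient. It is then nonzero modulo the square of the maximal ideal. Otherwise, the Euler class is a power series in $x_1,\dots,x_\ell$ whose linear part is nonzero, because $R$ has characteristic zero. As $A$ is a domain, $P\neq0$ in $A$.

Both $A$ and $P$ depend only on $\rho$. Lemma 4 gives $K\ge\rho n-O(\log n)$, which contradicts the bound on $k$ when $C$ is large enough. ∎

For the next lemma, call a compact semialgebraic set an *$N$-cycle* if it is a smooth $N$-manifold outside a closed semialgebraic subset of dimension at most $N-2$. In a compatible triangulation, each $(N-1)$-simplex lies in two $N$-simplices, so the set has a fundamental class modulo two.

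Consider a section of a rank-$N$ vector bundle over an $N$-cycle whose zeros all lie in the smooth part and are transverse. The parity of their number equals the top Stiefel–Whitney class evaluated on the fundamental class. In particular, the number is even for a trivial bundle with $N\ge1$. If it is odd, every continuous section has a zero.

**Lemma 6.** *Let $r\ge1$ and $m\ge2r+2$, with $m-r$ a power of two. Put $N=D(2r,m)$ and $\Lambda=\mathbb R^{2r+1}\times\{0\}\subset\mathbb R^m$. Define*
$$Y=\big\{([u],X,t)\in\mathbb P(\Lambda)\times\mathrm{Sym}_m\times\mathbb R:\ Xu=0,\ n_\pm(X)\le r,\ \|X\|^2+t^2=1\big\}.$$
*Every continuous map $Y\to\mathbb R^N$ that is odd in $(X,t)$ has a zero.*

*Proof.* The part of $Y$ where $\operatorname{rank}X=2r$ is a manifold of dimension $2r+D(2r,m-1)=N$. The rest has dimension at most
$$2r+D(2r-1,m-1)=N-(m-2r)\le N-2.$$
So the quotient of $Y$ by the free involution $(X,t)\mapsto(-X,-t)$ is an $N$-cycle. Odd maps are sections of one rank-$N$ bundle over it. It suffices to find an odd map whose zeros are transverse, lie in the smooth part, and form an odd number of pairs.

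Let $\delta$ be the degree of the complex projective variety of symmetric matrices of rank at most $2r$. With $b=m-2r$, expanding the binomial coefficients in (R4) gives
$$\delta=\prod_{1\le i\le j\le b}\frac{2r+i+j-1}{i+j-1}=\prod_{1\le i\le j\le b}\frac{2(m-r)-(i+j-1)}{i+j-1}.$$
The second equality substitutes $(i,j)\mapsto(b+1-j,\,b+1-i)$ in the numerators. Since $2(m-r)$ is a power of two exceeding $2b-1$, each factor in the last product has valuation zero. Thus $\delta$ is odd (compare Falikman et al., 2002).

This variety is irreducible of dimension $N-1$. Choose a generic real linear map $L:\mathrm{Sym}_m\to\mathbb R^{N-1}$. Its complexified kernel meets the variety transversely in $\delta$ points, each satisfying $\operatorname{rank}X=2r$ and $\dim(\ker X\cap\Lambda_{\mathbb C})=1$. Nonreal points occur in conjugate pairs, so the number of real points is odd.

Fix $p>p'\ge0$ with $p+p'=2r$. The real points of signature $(p,p')$, up to sign, correspond bijectively to the zeros of $L$ on the $(N-1)$-cycle
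$$\{X:\ \|X\|=1,\ n_+(X)\le p,\ n_-(X)\le p'\}.$$
There $L$ is a section of a trivial bundle, so their number is even. It follows that the number of real points of signature $(r,r)$ is odd.

Near each of these, $[u]=\ker X\cap\Lambda$ is a smooth function of the rank-$2r$ matrix $X$. Hence these points correspond bijectively to the pairs of zeros of the odd map $([u],X,t)\mapsto(LX,t)$, and those zeros are transverse. ∎

**Theorem 2 (restated).** *Let $d\ge2$. (a) With $k\le(2d-2)m-C_d\log m$ features, the error on $\mathcal K_0$ is at least one for $\hat\varphi_1$, and also for $\hat\varphi_2$ if $F$ is linear. (b) If $m-d+1$ is a power of two, then $\kappa(d,m)\ge k_0$.*

*Proof.* (a) Apply Lemma 5 with $\rho=d-1$ and $n=m-1$ to the map $G\mapsto F(\operatorname{diag}(1,G))$. With the resulting $U,V$, set
$$Z_\pm(t)=\begin{pmatrix}t&0\\0&U\pm V\end{pmatrix},\qquad1\le t\le2.$$
These matrices lie in $\mathcal K_0$, because $(U\pm V)(U\pm V)^\top=I+VV^\top$. The difference $\Delta$ of their Gram matrices does not depend on $t$ and has norm $2\sqrt2$.

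At $t=1$, the two inputs have the same features and the same first row. The first rows of the two layer outputs therefore agree. The first rows of $\hat\varphi_1$ differ by $\operatorname{vec}(\Delta)^\top$, so one of the two errors is at least $\sqrt2$.

If $F$ is linear, the features agree for every $t$. The first coordinates of $\hat\varphi_2$ differ by $t\,g(t)$, where
$$g(t)=\sum_{a,b}\Delta_{ab}\cos\big(2\pi(am+b)t\big).$$
The frequencies $am+b$ are distinct positive integers, so $\int_1^2g^2=\|\Delta\|^2/2=4$. Thus $|t\,g(t)|\ge2$ for some $t$, and one of the two errors there is at least one.

(b) We have $k_0-1=D(2r,m)=N$. Since features can be padded with zeros, it suffices to show that no continuous $F:\mathcal P_d^m\to\mathbb R^N$ is universal.

For $([u],X,t)$ in the space $Y$ of Lemma 6, take $\|u\|=1$. Write $X=X_+-X_-$ and $t=t_+-t_-$ for the decompositions into positive and negative parts, and put
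$$G_\pm=X_\pm+(1+t_\pm)uu^\top\in\mathcal P_d^m.$$
The map $F(G_+)-F(G_-)$ is continuous and odd in $(X,t)$, so it vanishes somewhere by Lemma 6. At that point $G_+\ne G_-$, because $G_+-G_-=X+tuu^\top$ has norm one. Both ranges contain $u$. By Proposition 1, $F$ is not universal. ∎

*Proof of Corollary 2.* For $d\ge3$ and $m\ge7(d-1)$, Theorem 1 gives $\kappa(d,m)\le k^*\le(2d-2)m$. Theorem 2(a) gives the asymptotic lower bound, and Theorem 2(b) gives the exact value in the stated cases. Finally, Lemma 5 with $\rho=d$ and $n=m$ shows that no continuous map $\mathcal P_d^m\to\mathbb R^k$ with $k\le2dm-C\log m$ is injective. ∎
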